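\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cond}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\z}{\mathsf z}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Sign Consistency with Unknown Cut Points: A Short Proof for the
Fusion Penalized Logistic Threshold Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FILTER estimator of Lin, Zhou, Geng, Xiao and Yin discretizes continuous
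covariates at estimated cut points and fits a logistic regression with a fusion
penalty. Their main theorem asserts uniqueness, sign consistency and an $\ell_2$
error bound. We show that it is false under the printed hypotheses, and we give
three corrections, none of which can be omitted. Under the corrected hypotheses
we prove all of its conclusions, with a slightly better error bound and
probability. The proof rests on one lemma: near the truth, the empirical gradient
is uniformly close to the linear map given by the population Fisher information.
No sample Hessian is formed, so no eigenvalue or incoherence condition has to be
transferred from the population to the sample.
\end{abstract}

\section{Introduction}

Cutting a continuous measurement into a few ordered levels makes a regression
model easy to read as a score. A fusion penalty \citep{Tib} lets the data merge
neighboring levels, and it has been used for this purpose in additive models by
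\citet{Pet} and in generalized linear models by \citet{Ala}. \citet{Lin} first
estimate the cut points and then fit a logistic regression on the resulting
levels, with the penalty
\[
\lambda\sum_{j=1}^p\sum_{k=1}^{K_j}|\beta_{k,j}-\beta_{k-1,j}|.
\]
They call the method FILTER. Their Theorem~1 states that, with high probability,
the solution is unique, recovers the sign of every jump
$\beta_{k,j}-\beta_{k-1,j}$, and is close to the truth in $\ell_2$.

Results of this type are usually proved by the primal--dual witness method of
\citet{Wai}. The closest one, on which \citet{Lin} build, is due to \citet{Rav}.
Its proof has two halves. The first assumes eigenvalue and incoherence bounds for
the sample Hessian, and uses separate lemmas for uniqueness, the score, the
restricted estimator and a Taylor remainder. The second shows that the sample
Hessian inherits those bounds from the population. \citet{Bach}, \citet{Lee} and
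\citet{Li} give other treatments of the first half, again with assumptions on the
sample Hessian. \citet{Roc} use population assumptions in fixed dimension. For
FILTER the second half is more delicate, because the columns of the design are
themselves chosen from the data.

This paper makes two contributions. The first is a short proof. We keep the
witness construction, but compare the empirical gradient directly with the
\emph{population} Hessian, uniformly over a small ball and over all cut points.
This removes the second half altogether and reduces the first to a few lines. The
ingredients are known. Bounding a logistic empirical process by symmetrization,
contraction and concentration follows \citet{vdG}. Uniform control of a gradient
near the truth is familiar from penalized quantile regression \citep{BC,FFB}.
Minimizing under a side constraint and then showing that it is inactive is a
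device used by \citet{LW}.

The second contribution concerns the statement. \emph{The theorem cannot be
proved as printed, because it is false.} Three hypotheses need correcting, and we
give a counterexample for each. The corrected hypotheses are of the same form as
those used by \citet{Rav}. We have not had access to the supplement of
\citet{Lin}, which contains their proof, and we use none of their results.

Section~\ref{s:method} sets out the model and the theorem.
Section~\ref{s:counter} shows that the corrections are needed, and
Section~\ref{s:disc} concludes. All proofs are in the appended supplementary
materials, where Sections~\ref{a:thm} and~\ref{a:lem} form the complete proof of
the theorem.

\section{Methodology and Theoretical Properties}\label{s:method}

\subsection{The threshold model and the estimator}

We observe $n$ independent copies of $(X,y)\in\R^p\times\{-1,1\}$. Each $X_j$ has
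a density bounded by $f^{\max}$. Write $\E_n$ for the sample mean and
$\Cov_n(f,g)=\E_n(fg)-\E_nf\,\E_ng$.

Let $S\subset\{1,\dots,p\}$ index the $p_0\ge1$ associated variables. Each
$j\in S$ has thresholds $t^*_{1,j}<\dots<t^*_{K_j,j}$, level indicators
\[
Z^*_{k,j}=\I\{t^*_{k,j}\le X_j<t^*_{k+1,j}\},\qquad
1\le k\le K_j,\quad t^*_{K_j+1,j}=\infty,
\]
and coefficients $\beta^*_{k,j}$, not all zero. Let $\z$ collect the centered
indicators $Z^*_{k,j}-\E Z^*_{k,j}$, and let $B^*$ collect the coefficients. The
model is
\begin{equation}\label{model}
\E(y\mid X)=\tanh u^*,\qquad u^*=\z^\top B^*.
\end{equation}
Equivalently, $\operatorname{logit}\Pp(y=1\mid X)=2u^*$. The first model display
of \citet{Lin} has a free intercept and no factor $2$. However, their estimator
fits no intercept, and their loss and Fisher information are those of
\eqref{model}. We therefore use this normalization throughout, including in the
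counterexamples.

For every $j\le p$ we are given estimates
$\wh t_{1,j}\le\dots\le\wh t_{K_j,j}$, with $1\le K_j\le K_0$. They may depend on
the whole sample. Let $\wh\z$ collect the corresponding level indicators,
centered by their sample means. With $\psi(u)=\log(e^u+e^{-u})$ and
$\beta_{0,j}=0$, the FILTER estimator $\wh B$ minimizes
\begin{equation}\label{filter}
\E_n\big[\psi(\wh\z^\top B)-y\,\wh\z^\top B\big]
+\lambda\sum_{j=1}^p\sum_{k=1}^{K_j}|\beta_{k,j}-\beta_{k-1,j}|.
\end{equation}

As in \citet{Lin}, we pass to the jumps $\theta_m=\beta_{k,j}-\beta_{k-1,j}$,
indexed by $m=(k,j)$. Put
\[
I_{j,t}=\I\{X_j\ge t\},\qquad \wh I_m=I_{j,\wh t_m},\qquad
\wh x_m=\wh I_m-\E_n\wh I_m.
\]
Summation by parts gives $\wh\z^\top B=\wh x^\top\theta$, so \eqref{filter}
becomes
\[
\cS(\theta)=\cL(\theta)+\lambda\|\theta\|_1,\qquad
\cL(\theta)=\E_n\big[\psi(\wh x^\top\theta)-y\,\wh x^\top\theta\big].
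\]
Let $\theta^*$ be the true jumps, with $\theta^*_{k,j}=0$ for $j\notin S$, and set
\[
A=\supp\theta^*,\qquad d=2|\supp B^*|.
\]
Then $|A|\le d$ and $2p_0\le d\le2K_0p_0$. Vectors in $\R^A$ are extended by zero
when necessary. Let $x\in[-1,1]^A$ have entries
$x_m=I_{j,t^*_m}-\E I_{j,t^*_m}$, so that $u^*=x^\top\theta^*_A$. Finally, define
\[
\eta=1-\tanh^2u^*,\qquad H=\E[\eta\,xx^\top],\qquad
h(j,t)=\E[\eta\,(I_{j,t}-\E I_{j,t})\,x].
\]

\subsection{Conditions and the main theorem}

The constants $K_0$, $C_{\min}$, $D_{\max}$, $C_0$ and $\alpha\in(0,1]$ do not
depend on $n$. Everything else may. Write
\[
\nu=\frac{\alpha}{2-\alpha}\,\lambda\le\lambda.
\]

\begin{cond}[Dependency]\label{c:dep}
$\Lambda_{\min}(\E[\eta\,\z\z^\top])\ge C_{\min}>0$ and
$\Lambda_{\max}(\E[\z\z^\top])\le D_{\max}$.
\end{cond}

\begin{cond}[Incoherence]\label{c:inc}
$\|H^{-1}h(j,t)\|_1\le1-\alpha$ for all $j\notin S$ and $t\in\R$, and also for
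$j\in S$ and $t=t^*_{k,j}$ whenever $\theta^*_{k,j}=0$.
\end{cond}

\begin{cond}\label{c:sig}
$10\sqrt d\,\lambda/C_{\min}\le|\theta^*_m|\le C_0$ for all $m\in A$.
\end{cond}

\begin{cond}\label{c:thr}
$\Pp(|\wh t_{k,j}-t^*_{k,j}|>a_n)\le b_n$ for all $j\in S$ and $1\le k\le K_j$.
\end{cond}

\begin{cond}\label{c:tun}
$\nu\ge16\sqrt{(\log p)/n}$, $\ df^{\max}a_n=o(\lambda)$, and
$n\lambda^2/d^2\to\infty$.
\end{cond}

\begin{cond}\label{c:dl}
$\displaystyle d\lambda\le\frac{\alpha}{2-\alpha}\cdot
\frac{C_{\min}^2}{50D_{\max}}$.
\end{cond}

For comparison, we list the seven conditions of \citet{Lin}. Here $Q_0$ is the
principal submatrix of $\E[\eta\,\z\z^\top]$ indexed by $\supp B^*$.
\begin{itemize}
\item[(F1)] Condition~\ref{c:dep}, with the lower bound imposed only on $Q_0$.
\item[(F2)] The product of $Q_0^{-1}$ with the vector of means
$\E[\eta\,\z_{k,j}]$ has $\ell_1$ norm at most $(1-\alpha)/(2K_0)$.
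\item[(F3)] For some $\epsilon\in(0,1]$, conditioning on the levels of the
associated variables changes the probability that a non-associated variable lies
in any given interval by at most $\epsilon$.
\item[(F4)] Condition~\ref{c:sig}.
\item[(F5)] Condition~\ref{c:thr}, with $a_n\to0$, $na_n\to\infty$, and
$b_n\to0$ exponentially fast.
\item[(F6)] $\nu\ge16\max\{\sqrt{(\log p)/n},\ \frac52C_1dK_0f^{\max}a_n^{1/2}\}$,
where
$C_1\ge\max\{1,\ 4\|\theta^*\|_\infty+2C_{\min}/D_{\max}\}$.
\item[(F7)] $n\lambda^2/d^2\to\infty$, $db_n\to0$, $\sqrt d\,\lambda\to0$ and
$n>Ld^3\log p$ for a constant $L$. Also, $n$ exceeds the first index at which
$a_n$ falls below half the smallest gap between true thresholds.
\end{itemize}

Conditions~\ref{c:sig}--\ref{c:tun} follow from (F4)--(F7). The other three
conditions are the corrections.

Condition~\ref{c:dep} extends the eigenvalue bound to levels whose coefficient is
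zero. It coincides with (F1) when there are no such levels.

Condition~\ref{c:inc} is the mutual incoherence condition of \citet{Rav}, written
for the jumps. \citet{Lin} introduce (F2) and (F3) in order to obtain mutual
incoherence, but these do not imply it. Indeed, (F3) always holds with
$\epsilon=1$. Proposition~\ref{p:suff} below says how small an $\epsilon$
suffices.

Condition~\ref{c:dl} takes the place of $\sqrt d\,\lambda\to0$. Lemma~4 of
\citet{Rav} assumes the same inequality with $100$ instead of $50$. It holds in
the high-dimensional example of \citet{Lin}, where $d\lambda\to0$.

\begin{theorem}\label{t:main}
Assume \eqref{model} and Conditions~\ref{c:dep}--\ref{c:dl}. There is a constant
$M>0$ such that, for all large $n$, the following hold with probability at least
$1-\exp(-Mn\lambda^2/p_0^2)-p_0K_0b_n$.
\begin{enumerate}
\item (Sign consistency) Problem \eqref{filter} has a unique solution, and
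$\sign\wh\theta=\sign\theta^*$. In particular, every coefficient of every
non-associated variable is zero, whatever its estimated thresholds are.
\item ($\ell_2$-consistency) The coefficients $\wh B_{[S]}$ of the associated
variables satisfy
\[
\|\wh B_{[S]}-B^*\|_2\le4\sqrt d\,\lambda/C_{\min}.
\]
\end{enumerate}
\end{theorem}

This contains every conclusion of Theorem~1 of \citet{Lin}. Their error bound is
$5K_0\sqrt d\,\lambda/C_{\min}$, and their probability is
\[
1-\exp(-Mn\lambda^2/p_0^2)-2p_0K_0b_n-2p_0K_0\exp(-Mna_n).
\]
Decreasing $M$ makes this expression negative for any finite set of $n$, so
nothing is lost by taking $n$ large. We do not use $n>Ld^3\log p$, and $a_n$
enters the tuning condition in place of $a_n^{1/2}$.

The next result relates the last two corrections to the printed conditions. Put
$\theta^*_{\min}=\min_{m\in A}|\theta^*_m|$.

\begin{proposition}\label{p:suff}
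Assume Condition~\ref{c:dep}.
\begin{enumerate}
\item[(a)] If every threshold of an associated variable carries a nonzero jump,
and (F3) holds with $\epsilon\le\frac12(1-\alpha)\sqrt{C_{\min}/d}$, then
Condition~\ref{c:inc} holds.
\item[(b)] We have
$d\lambda\le\sqrt{8K_0/C_{\min}}\cdot\sqrt d\,\lambda/\theta^*_{\min}$.
\end{enumerate}
\end{proposition}

By (a), independent covariates with nonzero jumps satisfy Condition~\ref{c:inc}
with $\alpha=1$. By (b), Condition~\ref{c:dl} follows from Condition~\ref{c:sig}
once the number $10$ is replaced by a large enough constant. It also follows from
(F7), for large $n$, if $\theta^*_{\min}$ stays away from zero.

\subsection{Uniform linearization of the gradient}

For $\Delta\in\R^A$, let $b$ be the vector of level coefficients whose jumps are
$\Delta$, and put $\|\Delta\|_B=\|b\|_2$. Since $\Delta_{k,j}=b_{k,j}-b_{k-1,j}$
and $|A|\le d$,
\begin{equation}\label{norms}
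\|\Delta\|_\infty\le\sqrt2\,\|\Delta\|_B,\qquad
\|\Delta\|_2\le2\|\Delta\|_B,\qquad
\|\Delta\|_1\le2\sqrt d\,\|\Delta\|_B.
\end{equation}
Since $x^\top\Delta=\z^\top b$, Condition~\ref{c:dep} gives
\begin{equation}\label{quad}
\Delta^\top H\Delta\ge C_{\min}\|\Delta\|_B^2,\qquad
\E(x^\top\Delta)^2\le D_{\max}\|\Delta\|_B^2.
\end{equation}
In particular $H$ is invertible. Define
\[
\rho=5\sqrt d\,\lambda/C_{\min},\qquad
\cN=\{\Delta\in\R^A:\|\Delta\|_B\le\rho\}.
\]
By \eqref{norms} and Condition~\ref{c:sig}, every $\Delta\in\cN$ satisfies
\begin{equation}\label{signs}
\sign(\theta^*+\Delta)=\sign\theta^*,\qquad
\|\theta^*+\Delta\|_\infty\le2C_0.
\end{equation}
For $m=(k,j)$, let $t_m=t^*_m$ if $j\in S$ and $t_m=\wh t_m$ otherwise. Put
$h_m=h(j,t_m)$. The vectors $h_m$ with $m\in A$ are the rows of $H$.

\begin{lemma}\label{l:lin}
Assume \eqref{model}, Condition~\ref{c:dep} and
Conditions~\ref{c:sig}--\ref{c:dl}. For large $n$, with the probability stated in
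Theorem~\ref{t:main},
\begin{equation}\label{lin}
\big|\partial_m\cL(\theta^*+\Delta)-h_m^\top\Delta\big|<\nu
\qquad\text{for all $m$ and all $\Delta\in\cN$.}
\end{equation}
\end{lemma}

All the randomness is in this lemma. Theorem~\ref{t:main} is a deterministic
consequence of \eqref{lin}.

\section{Necessity of the Corrections}\label{s:counter}

Under (F1)--(F7), the probability claimed by \citet{Lin} tends to one. The next
result shows that the claim fails, even if any two of our three corrections are
granted.

\begin{proposition}\label{p:counter}
There are three sequences of models \eqref{model} such that, for all large $n$,
(F1)--(F7) hold but the conclusions of Theorem~1 of \citet{Lin} have probability
at most $1/2$. In addition:
\begin{enumerate}
\item[(a)] the first satisfies Conditions~\ref{c:dep} and~\ref{c:dl}, and the
number $\epsilon>0$ in (F3) can be prescribed arbitrarily;
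\item[(b)] the second satisfies Conditions~\ref{c:dep} and~\ref{c:inc};
\item[(c)] the third satisfies Conditions~\ref{c:inc} and~\ref{c:dl}.
\end{enumerate}
\end{proposition}

In (a), an irrelevant covariate is weakly correlated with the majority vote of
the relevant ones. This is the failure of the irrepresentable condition described
by \citet{ZY}. In (b), the curvature in one direction comes entirely from rare
observations, whose gradient is too small to balance the penalty. In (c), a level
with coefficient zero is almost never observed. The true thresholds are used in
all three examples, so threshold estimation plays no part in the failure.

\section{Discussion and Conclusion}\label{s:disc}

Once three hypotheses are corrected, the selection and estimation guarantees for
FILTER follow from a single uniform estimate of the gradient. Because that
estimate covers every cut point at once, the thresholds of non-associated
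variables can be chosen from the data in any way, with no sample splitting.

Proposition~\ref{p:counter} shows that none of the corrections can be deleted. It
does not show that they are the weakest possible. We have taken the accuracy of
the threshold estimates as a hypothesis, as the original theorem does, and have
not examined the results of \citet{Lin} on CART or on prediction.

\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{t:main}}\label{a:thm}

Suppose that \eqref{lin} holds, and put $\sigma=\sign\theta^*_A$. By
\eqref{signs}, on the compact convex set $\theta^*+\cN$ we have
$\cS(\theta)=\cL(\theta)+\lambda\sigma^\top\theta_A$, a real analytic function.
Let $\wh\theta=\theta^*+\Delta$ be any minimizer of $\cS$ over this set, and let
$g=\nabla\cL(\wh\theta)$.

\emph{Error bound.} Moving from $\wh\theta$ towards $\theta^*$ cannot decrease
$\cS$, so $\Delta^\top(g_A+\lambda\sigma)\le0$. By \eqref{quad}, \eqref{lin} and
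\eqref{norms},
\[
C_{\min}\|\Delta\|_B^2\le\Delta^\top H\Delta
\le(\lambda+\nu)\|\Delta\|_1\le4\sqrt d\,\lambda\|\Delta\|_B.
\]
Hence $\|\Delta\|_B\le4\sqrt d\,\lambda/C_{\min}<\rho$. Thus every such minimizer
is interior, and $g_A=-\lambda\sigma$.

\emph{Global optimality.} Now \eqref{lin} gives
$\|H\Delta\|_\infty\le\lambda+\nu$. For $m\notin A$, \eqref{lin} and
Condition~\ref{c:inc} give
\[
|g_m|<\nu+\|H^{-1}h_m\|_1\|H\Delta\|_\infty
\le\nu+(1-\alpha)(\lambda+\nu)=\lambda.
\]
Since $\cL$ is convex, every $\theta$ satisfies
\[
\cS(\theta)-\cS(\wh\theta)\ge\sum_m\big(\lambda|\theta_m|+g_m\theta_m\big)
\ge\sum_{m\notin A}(\lambda-|g_m|)\,|\theta_m|.
\]
So $\wh\theta$ is a global minimizer, and every global minimizer vanishes off
$A$. By \eqref{signs}, $\wh\theta$ has the correct signs.

\emph{Uniqueness.} If there were a second global minimizer, $\cS$ would be
constant on the segment joining it to $\wh\theta$. By analyticity, $\cS$ would be
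constant on the whole chord of $\theta^*+\cN$ in that direction. The ends of the
chord would then be minimizers on the boundary, which we have excluded. \qed

\section{Proof of Lemma~\ref{l:lin}}\label{a:lem}

We use four textbook inequalities. Below, $\varepsilon_1,\dots,\varepsilon_n$ are
independent fair signs, independent of the sample.
\begin{itemize}
\item \emph{Bounded differences} \citep{McD}. If changing one of $n$ independent
observations changes $W$ by at most $c/n$, then
$\Pp(W>\E W+s)\le\exp(-2ns^2/c^2)$ for $s>0$.
\item \emph{Symmetrization} \citep[Lemma~2.3.1]{VW}. For a countable class of
uniformly bounded functions,
$\E\sup_f|(\E_n-\E)f|\le2\,\E\sup_f|\E_n(\varepsilon f)|$.
\item \emph{L\'evy's inequality} \citep[Proposition~2.3]{LT}. For fixed
$v_1,\dots,v_n$ in a Banach space,
$\E\max_k\|\sum_{i\le k}\varepsilon_iv_i\|\le2\,\E\|\sum_{i\le n}\varepsilon_iv_i\|$.
\item \emph{Contraction} \citep[Theorem~4.12]{LT}. If $T\subset\R^n$ is bounded
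and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then
$\E\sup_{v\in T}|\sum_i\varepsilon_i\varphi_i(v_i)|
\le2\,\E\sup_{v\in T}|\sum_i\varepsilon_iv_i|$.
\end{itemize}
The functions below are continuous in $\Delta$ and left continuous in $t$, so all
suprema may be taken over countable sets.

For $\Delta\in\cN$, define the residuals
\[
\wh r_\Delta=\tanh\{\wh x^\top(\theta^*+\Delta)\}-y,\qquad
r_\Delta=\tanh(u^*+x^\top\Delta)-y,
\]
both in $[-2,2]$, and put $I_m=I_{j,t_m}$. We bound the error in each step of
\[
\partial_m\cL(\theta^*+\Delta)=\Cov_n(\wh I_m,\wh r_\Delta)
\ \approx\ \Cov_n(I_m,r_\Delta)
\ \approx\ \Cov(I_m,r_\Delta)
\ \approx\ h_m^\top\Delta,
\]
where $t_m$ is held fixed in the population covariance.

\emph{Step 1: thresholds and centering.} For $m=(k,j)$ with $j\in S$, let
$J_m=\I\{|X_j-t^*_m|\le a_n\}$. Outside an event of probability at most
$p_0K_0b_n$, we have $|\wh I_m-I_m|\le J_m$ for all these $m$. For all other $m$,
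$\wh I_m=I_m$. Put
\[
V=2\sum_{m:\,j\in S}\E_nJ_m+\sum_{m\in A}|\E_nx_m|.
\]
For $m\in A$ we have $\wh x_m-x_m=(\wh I_m-I_m)-\E_n(\wh I_m-I_m)-\E_nx_m$. As
$\tanh$ is $1$-Lipschitz, \eqref{signs} gives
$\E_n|\wh r_\Delta-r_\Delta|\le2C_0V$. Also
$|\Cov_n(\wh I_m-I_m,r_\Delta)|\le4\,\E_n|\wh I_m-I_m|\le2V$ for every $m$. So the
first error is at most $2(C_0+1)V$.

By Condition~\ref{c:tun},
\[
\E V\le K_0p_0\,(4f^{\max}a_n+n^{-1/2})=o(\lambda).
\]
One observation changes $V$ by at most $3K_0p_0/n$. By bounded differences, the
first error is at most $\nu/8+o(\lambda)$, outside a further event of probability
at most $\exp(-cn\lambda^2/p_0^2)$. Here $c>0$ depends only on $\alpha$, $C_0$ and
$K_0$.

\emph{Step 2: sampling.} Put $\bar r_\Delta=r_\Delta-\E r_\Delta$ and
\[
W_j=\sup_{t\in[-\infty,\infty),\ \Delta\in\cN}
\big|(\E_n-\E)(I_{j,t}\,\bar r_\Delta)\big|.
\]
For each $t$,
\[
\Cov_n(I_{j,t},r_\Delta)-\Cov(I_{j,t},r_\Delta)
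=(\E_n-\E)(I_{j,t}\,\bar r_\Delta)-\E_nI_{j,t}\cdot\E_n\bar r_\Delta.
\]
Since $I_{j,-\infty}=1$, the second error is at most $2W_j$, even when $t_m$
depends on the data.

Symmetrize $W_j$, condition on the sample, and order the observations by
decreasing $X_j$. The supremum over $t$ becomes a maximum over partial sums in
the Banach space $C(\cN)$, and L\'evy's inequality removes it. Next write
$\bar r_\Delta=r_0-\E r_\Delta+(r_\Delta-r_0)$. The first two terms each
contribute at most $2/\sqrt n$. Contraction applies to the third, with
$\varphi_i(v)=\tanh(u^*_i+v)-\tanh u^*_i$. Thus
\[
\E W_j\le4\,\E\sup_{\Delta\in\cN}|\E_n(\varepsilon\bar r_\Delta)|
\le\frac{16}{\sqrt n}+8\,\E\sup_{\Delta\in\cN}|\Delta^\top\E_n(\varepsilon x)|
\le\frac{16(1+\rho\sqrt d)}{\sqrt n}.
\]
The last step uses $\|\Delta\|_2\le2\rho$ and
$\E\|\E_n(\varepsilon x)\|_2\le\sqrt{d/n}$. The bound is $o(\lambda)$, because
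$\rho\sqrt d$ is bounded by Condition~\ref{c:dl} and $n\lambda^2\to\infty$.

Each function $I_{j,t}\,\bar r_\Delta$ takes values in an interval of length $4$.
By bounded differences and $n\nu^2\ge256\log p$,
\[
\Pp\big(W_j>\E W_j+\nu/4\text{ for some }j\big)
\le p\,e^{-n\nu^2/128}\le e^{-n\nu^2/256}.
\]
Outside this event, the second error is at most $\nu/2+o(\lambda)$.

\emph{Step 3: linearization in the population.} By \eqref{model},
\[
\Cov(I_{j,t},r_\Delta)
=\E\big[(I_{j,t}-\E I_{j,t})\{\tanh(u^*+x^\top\Delta)-\tanh u^*\}\big].
\]
We have $\tanh'u^*=\eta$ and $|\tanh''|\le1$. By Taylor's formula, \eqref{quad}
and Condition~\ref{c:dl}, the third error is at most
\[
\tfrac12\E(x^\top\Delta)^2\le\tfrac12D_{\max}\rho^2\le\nu/4.
\]

The three errors sum to at most $7\nu/8+o(\lambda)$, where the $o(\lambda)$ term
is deterministic and does not depend on $m$ or $\Delta$. This is less than $\nu$
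for large $n$. Since $n\lambda^2/p_0^2\to\infty$, the two exponential failure
probabilities sum to at most $\exp(-Mn\lambda^2/p_0^2)$ for a suitable $M>0$ and
large $n$. \qed

\section{Proofs of the Propositions}

\begin{proof}[Proof of Proposition~\ref{p:suff}]
(a) Only $j\notin S$ needs checking. Let $w$ be the conditional mean of
$I_{j,t}-\E I_{j,t}$ given the levels of the associated variables. Then
$|w|\le\epsilon$ and $h(j,t)=\E[\eta wx]$. For $\gamma=H^{-1}h(j,t)$, the
Cauchy--Schwarz inequality and $\eta\le1$ give
\[
\gamma^\top H\gamma=\E[\eta\,w\,x^\top\gamma]
\le\epsilon\,(\gamma^\top H\gamma)^{1/2}.
\]
By \eqref{norms} and \eqref{quad},
$\|\gamma\|_1\le2\epsilon\sqrt{d/C_{\min}}\le1-\alpha$.

(b) Since $|u|\le\cosh u$, we have
$C_{\min}\|B^*\|_2^2\le\E[\eta\,u^{*2}]\le1$. Each associated variable has a
nonzero jump, so
\[
\sqrt{p_0}\,\theta^*_{\min}\le\|\theta^*\|_2\le2\|B^*\|_2\le2/\sqrt{C_{\min}}.
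\]
The claim follows from $d\le2K_0p_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
Throughout, take $a_n=n^{-1/2}$ and $b_n=e^{-n}$, and use the true thresholds as
their own estimates. Then (F5) holds.

In (a) and (b), let $X_j=\xi_jU_j$. The $U_j$ are independent and uniform on
$(0,1)$, and $\xi$ is an independent sign vector with the same law as $-\xi$. Each
variable is cut only at $0$, so $K_0=1$, $x_j=\xi_j/2$ and $B^*=\theta^*_A$. As
$\eta$ is even in $\xi$, all the means $\E[\eta\,\z_{k,j}]$ vanish. Hence (F2)
holds for every $\alpha$.

\medskip
(a) We may assume $\epsilon\le1/2$. Let $p_0$ be odd and $p=p_0+1$. Let
$\xi_1,\dots,\xi_{p_0}$ be independent, and set
\[
G=\sum_{j\le p_0}x_j,\qquad u^*=\tau G,\qquad
\E(\xi_p\mid\xi_1,\dots,\xi_{p_0})=2\epsilon\sign G.
\]
Then (F3) holds with this $\epsilon$. By exchangeability, the entries of
$\gamma=H^{-1}h(p,0)$ are equal. As $\tau\downarrow0$, $H$ tends to one quarter of
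the identity, and the sum of the entries of $\gamma$ tends to $4\epsilon\E|G|$.
This is of order $\epsilon\sqrt{p_0}$, so we can fix $p_0$ and $\tau>0$ for which
the sum exceeds $2$.

Take $\lambda=n^{-1/5}$ and $\alpha=1/4$, so that $\nu=\lambda/7$. For large $n$,
(F1)--(F7) and all the hypotheses of Lemma~\ref{l:lin} hold. Suppose that the
claimed conclusions and \eqref{lin} both hold. Then
$\Delta=\wh\theta-\theta^*\in\cN$, and optimality gives
$\partial_j\cL(\wh\theta)=-\lambda$ for $j\le p_0$. So every entry of $H\Delta$ is
at most $-(\lambda-\nu)$, and
\[
\partial_p\cL(\wh\theta)<\gamma^\top H\Delta+\nu
\le-2(\lambda-\nu)+\nu<-\lambda.
\]
This contradicts optimality. By Lemma~\ref{l:lin}, the probability of the claimed
conclusions tends to zero.

\medskip
(b) Let $\ell$ be even and of order $n^{1/10}$, and let $p=p_0=2\ell$. Let $e$ and
$e'$ be the unit vectors that are constant and positive on the first and last
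$\ell$ coordinates respectively, and zero elsewhere. Put $\theta^*=640(e+e')$. For
a constant $q\in(0,1]$ chosen below, generate $\xi$ as follows.
\begin{itemize}
\item With probability $1-q/\ell$, its first half is uniform among sign vectors
with sum zero, and its second half consists of independent fair signs,
independent of the first half.
\item With probability $q/\ell$, $\xi=\pm\sqrt\ell\,(e-e')$ with a fair sign. In
this case $u^*=0$.
\end{itemize}
Let $\E_0$ denote expectation in the first case, where $u^*=640\,e'^\top x$. The
matrix $H_0=\E_0[\eta\,xx^\top]$ does not depend on $q$, is block diagonal, and
satisfies $H_0e=0$. By exchangeability, its eigenvalues on $e^\perp$ are
\[
\frac{\ell\,\E_0\eta}{4(\ell-1)},\qquad
\mu=\E_0[\eta\,(e'^\top x)^2],\qquad
\frac{\ell\,\E_0\eta/4-\mu}{\ell-1}.
\]
By the central limit theorem for $e'^\top x$, all three have positive limits. Fix
$q$ below these limits. For $v=ae+w$ with $w\perp e$, and large $\ell$,
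\[
v^\top Hv\ge\frac q2\|w\|_2^2+\frac q4(a-e'^\top w)^2\ge\frac q8\|v\|_2^2,
\]
because $\|v\|_2^2\le2(a-e'^\top w)^2+3\|w\|_2^2$. Each of the two cases
contributes at most $1/2$ to the spectral norm of $\E[xx^\top]$. So
Condition~\ref{c:dep} holds with $C_{\min}=q/8$ and $D_{\max}=1$.

Condition~\ref{c:inc} and (F3) are void. Take $\alpha=1$ and $\lambda=4q/\ell$.
Since $d=4\ell$, the lower bound in (F4) holds with equality. Conditions (F6) and
(F7) hold for large $n$, as $\lambda\asymp n^{-1/10}$,
$da_n^{1/2}\asymp n^{-3/20}$ and $\sqrt d\,\lambda\asymp n^{-1/20}$.

Let $G=\sum_{j\le\ell}x_j$, so that $\E|G|=q/2$. If a solution has the correct
signs, then $\partial_j\cL(\wh\theta)=-\lambda$ for all $j$. The residuals lie in
$[-2,2]$, so
\[
4q=\ell\lambda=\Big|\sum_{j\le\ell}\partial_j\cL(\wh\theta)\Big|
\le2\,\E_n|G-\E_nG|\le4\,\E_n|G|.
\]
By Markov's inequality, this has probability at most $1/2$.

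\medskip
(c) Let $p=1$, with thresholds $1,2,3$ and $B^*=(\tau,0,\tau)$. Let $X_1$ have
density $1/n$ on $[2,3)$ and constant density on $[0,2)\cup[3,4]$. For a small
fixed $\tau>0$, $\eta$ is uniformly close to $1$. Then $Q_0$ is uniformly positive
definite and the means $\E[\eta\,\z_{k,1}]$ are small, so (F1) and (F2) hold with
$\alpha=1/2$. Condition~\ref{c:inc} and (F3) are void. With $\lambda=n^{-1/5}$,
(F4), (F6), (F7) and Condition~\ref{c:dl} hold for large $n$.

Here $\theta^*=(\tau,-\tau,\tau)$, so correct signs force
$\partial_2\cL(\wh\theta)=\lambda$ and $\partial_3\cL(\wh\theta)=-\lambda$. But
$\wh x_2-\wh x_3=Z^*_{2,1}-\E_nZ^*_{2,1}$, so this requires
$2\lambda\le4\,\E_nZ^*_{2,1}$. By Markov's inequality, the probability is at most
$2/(n\lambda)$, which tends to zero.
\end{proof}

\end{document}
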